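# Polynomial Time Learnability of LL(k) Languages from Membership Queries and a Representative Sample

Claude

*Autonomous unpublished manuscript*

**SUMMARY** For every fixed $k$ and alphabet, we give a polynomial time algorithm which learns LL($k$) languages exactly and asks no equivalence query. The learner receives positive examples in which every rule of the target grammar is used, asks membership queries, and outputs an LL($k$) grammar. Nonterminals are recovered as quotients of power series, and the learner computes its own counterexamples. For LR(0) grammars the same task needs exponentially many queries. A second algorithm treats $\varepsilon$-free LL($k$) grammars over alphabets of unbounded size, from a richer sample.

**key words:** *learning via queries, LL(k) grammars, representative sample, formal power series*

## 1. Introduction

A parser for an unknown language can answer membership queries, but it cannot answer equivalence queries. It is therefore natural to ask when positive examples can replace the latter. A *representative sample* is a set of positive examples which exercises every rule of the target. Angluin proved that regular languages are polynomial time learnable from membership queries together with either such a sample [1] or equivalence queries [2].

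For simple deterministic languages, Ishizaka [8] obtained polynomial time by allowing arbitrary context-free hypotheses. Tajima, Tomita and Wakatsuki [13, Theorem 4] restricted the hypotheses to simple deterministic grammars, using both kinds of queries and a representative sample. Together with Terada, they later removed the equivalence queries [14]. This is the closest earlier result. Its method has also been applied to a subclass of the linear languages [15]. Other subclasses of the context-free languages have been learned with equivalence queries [5], or in the limit from positive data and membership queries [9].

Simple deterministic grammars are the $\varepsilon$-free LL(1) grammars in Greibach normal form. We show that, over a fixed alphabet, membership queries and a representative sample suffice at every level of the LL($k$) hierarchy. No normal form is assumed, and $\varepsilon$-rules are allowed. We also show that the cost must be exponential in $k$, and that the result fails for LR(0) grammars.

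Several ideas come from earlier work. Testing a nonterminal inside a context with a shortest suffix is due to Ishizaka [8]. We replace his test by a division of power series, because our nonterminals need not generate prefix-free languages. Comparing hypotheses which differ in one rule comes from [14]. Our comparison procedure descends from the branching algorithms of [10], [11]. The second algorithm combines Angluin's consistency check [2] with factorization arguments modelled on those for power series [6] and prefix codes [4].

## 2. Definitions

### 2.1 Basic Definitions

In a context-free grammar $G=(N,\Sigma,P,S)$, every nonterminal is assumed to be reachable and to generate a word. We write $L(\gamma)$ for the language generated from a string $\gamma$. A symbol is *nullable* if it generates $\varepsilon$.

The sets of prefixes and factors of $w$ are $\mathrm{Pre}(w)$ and $\mathrm{Fac}(w)$. Words are ordered first by length and then lexicographically. By $k{:}w$ we mean the prefix of $w$ of length $k$, or $w$ if it is shorter. This notation extends to sets.

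$G$ is *LL($k$)* if $k{:}L(\alpha\gamma)$ and $k{:}L(\alpha'\gamma)$ are disjoint whenever $pA\gamma$ is a left sentential form with $p\in\Sigma^*$, and $A\to\alpha$, $A\to\alpha'$ are distinct rules. Such a grammar is unambiguous and has no left recursion [3], [12].

We append an end marker $\#$ and put $\Gamma=\Sigma\cup\{\#\}$ and $L=L(G)\#$. Thus $L$ is prefix-free. Let $h_x=\{v\mid xv\in L\}$, and call $x$ *viable* if $h_x$ is not empty. The elements of $\Omega=k{:}(\Sigma^*\#)$ are called *windows*, and $\omega=|\Omega|$.

The top-down parser starts from $(\varepsilon,S\#)$. In a pair $(p,\gamma)$, it either *expands* the first symbol of the stack $\gamma$ by a rule, or *matches* a leading terminal by moving it to the end of $p$. The reachable pairs are called *configurations*.

**Lemma 1:** Let $(p,\gamma)$ be a configuration, $v_0\in L(\gamma)$ and $pv\in L$. If $k{:}v=k{:}v_0$, then the run on $pv$ makes the same moves up to $(p,\gamma)$, and so $v\in L(\gamma)$. If $(p,\gamma)$ is initial or directly follows a match, then $(k-1){:}v=(k-1){:}v_0$ is enough.

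**Proof:** In the run on $pv_0$, each expansion before $(p,\gamma)$ is made with unread input $p'v_0$, where $p'$ is a suffix of $p$. In the second case $p'\ne\varepsilon$. Hence $k{:}(p'v)=k{:}(p'v_0)$, and the LL($k$) condition forces the same rule in both runs. □

### 2.2 Languages as Power Series

We identify a language with a power series in noncommuting letters over the two-element field. The sum $f+g$ is the symmetric difference. A word $w$ is in $fg$ iff it has an odd number of factorizations $w=uv$ with $u\in f$ and $v\in g$. Also $0=\emptyset$ and $1=\{\varepsilon\}$. For a stack $\beta\gamma$, unambiguity gives $L(\beta\gamma)=L(\beta)L(\gamma)$ in this ring.

Let $\mathrm{ord}\,f$ be the least length of a word of $f$, with $\mathrm{ord}\,0=\infty$. Put
$$u\backslash f=\{v\mid uv\in f\},\qquad f/z=\{v\mid vz\in f\},\qquad f|_I=\{v\in f\mid k{:}v\in I\}.$$
We use the following elementary facts.

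- **(F1)** $\mathrm{ord}(fg)=\mathrm{ord}\,f+\mathrm{ord}\,g$.
- **(F2)** $f$ is invertible iff $\varepsilon\in f$. The coefficient of $w$ in $fg$ or $f^{-1}$ is computable in polynomial time from the coefficients on $\mathrm{Fac}(w)$. In particular, agreement on a factor-closed set is preserved by sums, products and inverses.
- **(F3)** If no proper prefix of $u$ is in $f$, then $u\backslash(fg)=(u\backslash f)g$. If no proper suffix of $z$ is in $g$, then $(fg)/z=f(g/z)$.
- **(F4)** If $u\in f$ and $z\in g$, then $u'z'\in fg$, where $u'$ is the shortest prefix of $u$ in $f$ and $z'$ is the shortest suffix of $z$ in $g$.

For viable $x$, write $x=x_0u$ with $|u|=\min(k-1,|x|)$. By Lemma 1, $x$ determines the stack $\gamma(x)$ directly after $x_0$ is matched, and $h_x=u\backslash L(\gamma(x))$.

Suppose also that $x\notin L$. Write $\gamma(x)=\beta\gamma'$, where $\beta$ is the shortest prefix containing $k$ non-nullable symbols, or the whole stack if there is no such prefix. We call $(u,\beta)$ the *head* of $x$, and $K=u\backslash L(\beta)$ its *head language*. By (F3),
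$$h_x=K\,L(\gamma'),\qquad \varepsilon\notin K. \tag{1}$$

### 2.3 A Representative Sample

**Definition 2:** A finite set $Q\subseteq L(G)$ is a *representative sample* of $G$ if each rule occurs in the derivation of some word of $Q$. We put $\|Q\|=\sum_{w\in Q}|w\#|$. □

This is the notion of [13], stated for arbitrary grammars. The next definition is needed only for unbounded alphabets.

**Definition 3:** Let $G$ be $\varepsilon$-free and LL($k$), and let $xa$ be viable, with $a\in\Gamma$. The *type* of the transition $(x,a)$ consists of the above word $u$, the first $2k-1$ symbols of $\gamma(x)$ (all of them if there are fewer), and $a$. A finite set $Q\subseteq L(G)$ is *$k$-representative* if every type occurs along some word of $Q\#$. □

The number $\tau$ of types is at most $(|N|+|\Sigma|+2)^{3k-1}$. For a simple deterministic grammar and $k=1$, Definitions 2 and 3 coincide.

## 3. Settings of Queries

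The target is an LL($k$) grammar $G_t$. We put $L_t=L(G_t)$ and $L=L_t\#$.

**(1)** $MEMBER(w)$ tells whether $w\in L_t$. Any coefficient of any $h_x$ costs at most one such query.

**(2)** $EQUIV(H)$ takes a deterministic pushdown automaton $H$. It confirms that $\{w\in\Sigma^*\mid H\text{ accepts }w\#\}$ equals $L_t$, or returns a word on which the two differ. This query is used only in Theorem 5 (2).

## 4. The Main Result

**Theorem 4:** Fix $k\ge1$ and $\Sigma$. Given a representative sample $Q$ of an LL($k$) grammar $G_t$, an LL($k$) grammar for $L_t$ can be found with membership queries alone, in time polynomial in $\|Q\|$. □

The degree of this polynomial depends on $k$ and $|\Sigma|$. The next theorem makes the alphabet a part of the input.

**Theorem 5:** Let $G_t$ be an $\varepsilon$-free LL($k$) grammar with $\tau$ types. A deterministic pushdown automaton for $L$ can be found in either of the following ways.

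1. From a $k$-representative sample $Q$ and membership queries, in time polynomial in $\tau$, $|\Sigma|$ and $\|Q\|$.
2. From membership queries and at most $\tau+1$ equivalence queries, in time polynomial in $\tau$, $|\Sigma|$ and the length of the longest counterexample.

The degrees are absolute constants, and the learner need not know $k$. □

In Theorem 4, we can neither let $k$ grow freely nor replace LL by LR.

**Proposition 6:** Let $k\ge3$, $s\ge2$ and $|\Sigma|=s+2$. There are $s^k$ grammars of size $O(ks)$, each both LL($k$) and LR(0), with a common representative sample of total length $O(k^2s^3)$. Given this sample, every learner without equivalence queries needs at least $s^k-1$ membership queries for one of them.

**Proof:** Let $\Sigma=D\cup\{c,e\}$ with $|D|=s$, and fix $v=v_1\cdots v_k\in D^k$. The nonterminals are $[i,t,q]$ with $0\le i\le k$ and $t,q\in\{0,1\}$. The start symbol is $[0,1,1]$, and the rules are
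$$[i-1,t,q']\to a\,[i,t',q]\,e\quad(a\in D\cup\{c\}),\qquad [k,t,t]\to e.$$
Here $t'=1$ iff $a=c$, or $t=1$ and $a=v_i$. Also $q'=1$ iff $a=c$ or $q=1$. Useless nonterminals are removed.

The language consists of the words $xe^{k+1}$ with $x\in(D\cup\{c\})^k$ such that $x$ contains $c$ or $x=v$. The unread part of $x$ determines each rule, so the grammar is LL($k$). It is strict deterministic with classes $\{[i,t,0],[i,t,1]\}$, and strict deterministic grammars are LR(0) [7].

Let $Q$ consist of the words $xe^{k+1}$ of the language in which $x$ contains $c$ and has the form $c^jwd^l$, with $|w|\le2$ and $d$ a letter. This set does not depend on $v$. To use a given rule of the first kind, choose $x$ as follows.

- Before $a$, put $c^{i-1}$ if $t=1$, and $c^{i-2}b$ with $b\in D-\{v_{i-1}\}$ if $t=0$.
- After $a$, when $i<k$, put $c^{k-i}$ if $q=1$, and $d^{k-i}$ with $d\in D-\{v_{i+1}\}$ if $q=0$.

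This word contains $c$ unless the left side is $[0,1,0]$ or $[1,0,0]$, and both are unreachable. The rules of the second kind are used along with those introducing their left sides. So $Q$ is representative.

Finally, answer every query $xe^{k+1}$ with $x\in D^k$ negatively, as long as possible. Each answer excludes one $v$, and all other queries exclude none. □

## 5. The Learning Algorithm

In Sections 5 to 7, $k$ and $\Sigma$ are fixed. Let $m$ be the greatest length of a word of $Q\#$. Figure 1 shows the algorithm for Theorem 4.

```
Procedure learn(Q);
begin
  (step 1) make the candidates from Q;
  (step 2) make all items and all equations between them;
  repeat
    (step 3) prune the items and select a typed grammar H;
    (step 4) test every remaining equation in H;
             if all of them hold then output H and terminate;
    (step 5) take a word v on which one of them fails in H;
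             delete every equation which the candidates
               violate on a factor of v;
  until (forever)
end.
```
**Fig. 1** The learning algorithm.

**(step 1) makes the candidates**

Consider a factorization $pyz$ of a word of $Q\#$ with $z\neq\varepsilon$, sets $I,E\subseteq\Omega$, and a suffix $z'$ of $z$ which belongs to $h_{py}|_E$. These data name the *candidate*
$$f=\bigl((h_p|_I)/z'\bigr)\bigl((h_{py}|_E)/z'\bigr)^{-1}. \tag{2}$$
The language $L_t$ is one more candidate. There are $O(|Q|m^3)$ candidates. By (F2), the coefficient of a word in a candidate is computable in polynomial time with membership queries.

**(step 2) makes the items and the equations**

**Definition 7:** In a *typed grammar*, each nonterminal $A$ carries nonempty sets $I(A),E(A)\subseteq\Omega$ and has exactly one equation, of one of these forms.

- $A=1$, where $E(A)\subseteq I(A)$.
- $A=a$, where $a\in\Sigma$ and $k{:}(aE(A))\subseteq I(A)$.
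- $A=BC$, where $I(B)=I(A)$, $E(B)=I(C)$ and $E(C)=E(A)$.
- $A=B+C$, where $E(B)=E(C)=E(A)$, and $I(B),I(C)$ are disjoint subsets of $I(A)$.

They are read as the rules $A\to\varepsilon$, $A\to a$, $A\to BC$ and $A\to B\mid C$. Every nonterminal must generate a word. The *thickness* is $\max_A\mathrm{ord}\,L(A)$. □

**Lemma 8:** In a typed grammar, the following hold.

1. If $z\in\Sigma^*$ and $k{:}(z\#)\in E(A)$, then the start rule $S'\to Az$ gives an LL($k$) grammar.
2. The languages $L(A)$ satisfy the equations. Any series $f_A$ which satisfy the equations on a factor-closed set $V$ agree with the $L(A)$ on $V$.

**Proof:** Induction on derivations shows that $k{:}(ye)\in I(A)$ for $y\in L(A)$ and $e\in E(A)$. A stack whose top is a nonterminal other than $S'$ has the form $A_1\cdots A_sz\#$, with $E(A_i)=I(A_{i+1})$ and $E(A_s)=E(A)$. So its words have their windows in $I(A_1)$. The two alternatives of a sum therefore have disjoint windows. This proves 1.

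By unambiguity, the languages satisfy the equations. As there is no left recursion, we can order the nonterminals so that $B$ precedes $A$ whenever $A\Rightarrow^+B\gamma$. We prove agreement on $w\in V$ by induction on $|w|$, and then on this order.

Only the case $A=BC$ needs comment. Consider the term for a factorization $w=w_1w_2$. The coefficient $f_B(w_1)$ is correct by induction, and so is $f_C(w_2)$ if $w_1\ne\varepsilon$. If $w_1=\varepsilon$, the term vanishes unless $B$ is nullable, and in that case $C$ precedes $A$. □

**Lemma 9:** There is a typed grammar $G_*$ of thickness at most $m$ in which every $L(A)$ is a candidate, and some nonterminal with sets $(I,E)=(\Omega,\{\#\})$ generates $L_t$.

**Proof:** We first rewrite $G_t$. For $A\to\alpha_1\mid\cdots\mid\alpha_r$, introduce
$$\langle A,j\rangle=\langle\alpha_j\rangle+\langle A,j+1\rangle\quad(j<r),\qquad \langle A,r\rangle=\langle\alpha_r\rangle\langle\varepsilon\rangle.$$
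For suffixes of right sides, introduce $\langle\varepsilon\rangle=1$ and $\langle X\beta\rangle=\hat X\langle\beta\rangle$. Here $\hat A$ means $\langle A,1\rangle$, and $\hat a$ has the equation $\hat a=a$. Since $Q$ is representative, each new nonterminal generates a factor of a word of $Q$.

Let $\beta$ be a suffix of a right side, or a single symbol of one. The run on some $pyz\in Q\#$ passes through $(p,\beta\gamma)$ and $(py,\gamma)$. Take $I=k{:}L(\beta\gamma)$ and $E=k{:}L(\gamma)$. Lemma 1 gives
$$h_p|_I=L(\beta)L(\gamma),\qquad h_{py}|_E=L(\gamma).$$
Let $z'$ be the shortest suffix of $z$ in $L(\gamma)$. By (F3), formula (2) equals $L(\beta)$. For $\langle A,j\rangle$, use an occurrence $(p,A\gamma)$ and take for $I$ the disjoint union of the sets $k{:}L(\alpha_i\gamma)$ with $i\ge j$. The same calculation applies.

Now make typed copies of these nonterminals, starting with $\hat S$ and $(\Omega,\{\#\})$. Write $B\circ E=\{k{:}(ye)\mid y\in L(B),e\in E\}$, and consider a copy of $A$ with sets $(I,E)$.

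- If $A=BC$, give $B$ the sets $(I,C\circ E)$ and $C$ the sets $(C\circ E,E)$.
- If $A=B+C$, give $B$ the sets $(B\circ E,E)$ and $C$ the sets $(C\circ E,E)$.

Inductively, $A\circ E\subseteq I$. Also $E=k{:}L(\gamma)$ for a stack $\gamma$ which follows the corresponding symbols in some configuration of $G_t$. The disjointness required for sums is thus the LL($k$) condition for $G_t$. □

An *item* is a triple $(I,f,E)$, where $f$ is the name of a candidate and $I,E$ are nonempty sets of windows. The *start item* is $(\Omega,L_t,\{\#\})$. The learner lists all equations between items which have a form allowed by Definition 7.

For the analysis, map each nonterminal $A$ of $G_*$ to an item $(I(A),f,E(A))$ with $f=L(A)$, sending the distinguished one to the start item. The images of the nonterminals and equations of $G_*$ are called *true*. The map need not be injective.

**(step 3) selects a hypothesis**

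Read all remaining equations as rules of one context-free grammar. Delete each item which generates no word of length at most $m$, together with the equations mentioning it. Repeat until nothing changes.

For each remaining item, consider a derivation tree with the shortest yield, and of least height among these. Select the equation used at its root. This takes polynomial time by the usual dynamic programming. By induction on these heights, each item still generates a word of its least length. So the selected equations form a typed grammar $H$ of thickness at most $m$.

**(step 4) tests the equations without queries**

For each remaining equation with left side $A$, add to $H$ a fresh nonterminal $A'$ with the sets of $A$ and the right side of that equation. The equation holds for the languages of $H$ iff $L(A)=L(A')$. The next lemma decides this.

**Lemma 10:** Let a typed grammar have $n$ nonterminals and thickness at most $t\ge1$, and let $E(A)=E(A')$. In time polynomial in $n$ and $t$, we can confirm $L(A)=L(A')$ or find a word on which they differ.

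**Proof:** Choose $z$ with $|z|\le k$ and $k{:}(z\#)\in E(A)$. We compare the parsers started from $Az\#$ and $A'z\#$. In this proof, $h_x$ and $h'_x$ refer to these two parsers.

*Bounds on heads.* A nullable $B$ has $E(B)\subseteq I(B)$. If equality holds, its derivation of $\varepsilon$ uses no sum, and so $L(B)=1$. Erase all such symbols from the right sides and the initial stacks.

Along consecutive nullable symbols of a stack, the sets $I(\cdot)$ now decrease strictly. Hence a head contains at most $k\omega$ stack symbols, and each parser has at most
$$r=|\Gamma|^k(n+|\Gamma|+1)^{k\omega}$$
heads.

Between two matches, the set $I(\cdot)$ of the top nonterminal is preserved by products, and is strictly decreased by sums and $\varepsilon$-rules. At most $n$ product expansions are consecutive, since there is no left recursion. So there are at most $\omega(n+1)$ expansions between two matches, and each adds at most one symbol.

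Put $b=2k\omega(n+1)t$. Matching at most $k$ letters and completing each remaining symbol by a shortest word shows that $\mathrm{ord}(a\backslash K)\le b$ whenever $K$ is a head language and $a\backslash K\neq0$. Thus $\mathrm{ord}\,K\le b+1$. By (1), reading a letter which keeps $x$ viable increases $\mathrm{ord}\,h_x$ by at most $b$. Also $\mathrm{ord}\,h_\varepsilon\le b$. Heads, orders and shortest words are computable in polynomial time by standard context-free algorithms.

*The procedure.* Keep a list of words, initially containing $\varepsilon$. Process each listed $x$ as follows, with $d=\mathrm{ord}\,h_x$ and $d'=\mathrm{ord}\,h'_x$.

1. If $d\ne d'$, append to $x$ a shortest word from the side of smaller order, remove the final $z\#$, and return the result.
2. If $d=d'\in\{0,\infty\}$, do nothing. Here $h_x=h'_x$ by prefix-freeness.
3. Otherwise, let $K,K'$ be the two head languages, and let $y$ be the least word of $K\cup K'$. List $xy$. If no earlier principal word has the same pair of heads and order at most $d$, declare $x$ *principal* and also list $xa$ for every $a\in\Gamma$.

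If the list is exhausted, answer that the languages are equal.

*Time.* Passing from $x$ to $xy$ lowers the order on a side whose head language contains $y$. So either the common order decreases, or case 1 applies to $xy$. A principal word whose order exceeds those of all earlier principal words has a new pair of heads. Hence all orders in case 3 are at most $D=(r^2+1)b$, and there are at most $r^2D$ principal words.

Every listed word arises from $\varepsilon$, or from a one-letter extension of a principal word, by at most $D+1$ steps $x\mapsto xy$. So the list has polynomially many words. Each step adds at most $b+1$ letters, so their lengths are polynomial too.

*Correctness.* Suppose that the list is exhausted although the languages differ. Put $\Delta_x=h_x+h'_x$. Choose a listed $x$ for which $\delta=\mathrm{ord}\,\Delta_x$ is least. Then $\delta$ is finite, and $x$ falls under case 3.

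There is a principal $x_0$, possibly $x$ itself, with the same heads and no larger order. We have $\varepsilon\notin\Delta_{x_0}$, and every $x_0a$ is listed. Therefore $\mathrm{ord}\,\Delta_{x_0}>\delta$.

By symmetry, assume $y\in K$. Put $U=y\backslash K$, which is invertible, and $U'=y\backslash K'$. Write $h_x=Kg$ and $h'_x=K'g'$ as in (1). By (F3), $\Delta_{xy}=Ug+U'g'$. Eliminating $g$ gives
$$\Delta_x=KU^{-1}\Delta_{xy}+\Theta g',\qquad \Theta=K'+KU^{-1}U'. \tag{3}$$
The same identity holds for $x_0$, with the same $\Theta$ and with $g'_0$ in place of $g'$, where $h'_{x_0}=K'g'_0$. In both identities the first summand has order greater than $\delta$, because $\varepsilon\notin K$ and both $xy$ and $x_0y$ are listed.

The identity for $x_0$ now gives $\mathrm{ord}(\Theta g'_0)>\delta$. By the choice of $x_0$ and (F1), $\mathrm{ord}\,g'\ge\mathrm{ord}\,g'_0$, and so $\mathrm{ord}(\Theta g')>\delta$. Then (3) gives $\mathrm{ord}\,\Delta_x>\delta$, a contradiction. □

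**(step 5) deletes wrong equations**

Let $v$ be a word found in (step 4). The learner replaces each item $(I,f,E)$ by its candidate $f$, and evaluates all remaining equations on $\mathrm{Fac}(v)$ with membership queries. It deletes those which fail.

## 6. An Example Run

We follow one candidate and one deletion. Let $k=2$, and let $G_t$ have the rules $S\to aSB\mid c$ and $B\to b\mid bd$. Its language contains $acb$ and $acbd$, so it is not simple deterministic. The set $Q=\{aacbdb\}$ is representative.

**(step 1)** For $p=aacbd$, $y=b$ and $z=\#$, we have $h_p=b\#+bd\#$ and $h_{py}=\#+d\#$. Let $I=\{b\#,bd\}$. The choice $E=\{\#\}$ gives the candidate $f=b+bd=L(B)$. The choice $E=\{\#,d\#\}$ gives $(b+bd)(1+d)^{-1}=b$. The learner keeps both.

**(steps 2, 3)** The item $A=(I,f,\{\#\})$ has the wrong equation $A=b$. It also has a true equation $A=A_1+A_2$, where $A_1$ and $A_2$ stand for $b$ and $bd$. Suppose that $H$ selects $A=b$ and is correct on $A_1$ and $A_2$.

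**(steps 4, 5)** Lemma 10 finds that $A=A_1+A_2$ fails in $H$ on $v=bd$. Membership queries show that $bd\in f$, and the equation $A=b$ is deleted.

## 7. The Correctness and the Time Complexity of the Learning Algorithm

No true item or equation is ever deleted. Indeed, the candidates satisfy the true equations, so (step 5) keeps them. Each true item generates a word of length at most $m$ by true equations, so (step 3) keeps it.

Suppose that the algorithm terminates. Then the languages of $H$ satisfy all true equations. Assign to each nonterminal of $G_*$ the language which its item generates in $H$. This assignment solves the equations of $G_*$. By Lemma 8 (2), the start item generates $L_t$ in $H$. By Lemma 8 (1) with $z=\varepsilon$, the part of $H$ reachable from it is LL($k$).

Each execution of (step 5) deletes an equation. Otherwise the candidates satisfy all remaining equations on $\mathrm{Fac}(v)$. By Lemma 8 (2), they agree there with the languages of $H$. These languages then satisfy every remaining equation on $v$, contrary to the choice of $v$.

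There are $n=O(|Q|m^3)$ items and $O(n^3)$ equations, and hence $O(n^3)$ rounds. Each round applies Lemma 10 at most $O(n^3)$ times, with thickness at most $2m$. It then evaluates the candidates on the factors of one word of polynomial length. This proves Theorem 4. □

## 8. Large Alphabets

We now prove Theorem 5. Sets of windows can no longer be enumerated. Instead, the learner factors each $h_x$ and uses the factors as stack symbols. Steps A to C build an automaton $H$ from an arbitrary nonempty finite set $Q\subseteq L_t$. Let $\Pi$ be the set of prefixes of words of $Q\#$, and let $m$ be as before.

**(step A) chooses completions**

Let $Y$ initially consist of $\Gamma$ and the factors of words of $Q\#$. For $x\in\Pi$, let $c(x)$ be the least word of $h_x\cap Y$. While, for some $x\in\Pi$, the least word of $h_x\cap Y^4$ is smaller than $c(x)$, add its factors to $Y$. Here and below, products of sets of test words denote ordinary concatenation.

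**Lemma 11:** The number of iterations is polynomial in $\tau$, $|\Sigma|$ and $\|Q\|$.

**Proof:** The *key* of a nonempty word is the pair of its length and its first letter, ordered lexicographically. For each of the at most $\tau$ head languages $K$, consider the least key in $K\cap Y$. At most $\tau m|\Gamma|+m|\Pi|$ iterations change such a key or shorten some $c(x)$.

Consider a stretch of iterations which do neither. Let $v_1>\cdots>v_l$ be the words chosen in it for one $x$. They have equal length. Call a position of a word of $h_x$ *good* if its letter is the one in the least key of the head language at that position.

Let $i<l$, and take any position of $v_i$. By (1), $v_i=wyz$, where $y$ starts at this position and lies in its head language $K$. Let $y^*\in K\cap Y$ have the least key. Then $wy^*z\in h_x\cap Y^3$, so $v_{i+1}\le wy^*z$ and $|y^*|=|y|$. Hence no letter of $v_i$ is smaller than the good one.

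If $i+1<l$, the same holds for $v_{i+1}$. Then $v_i$ cannot be good everywhere, as $v_{i+1}<v_i$. Apply $v_{i+1}\le wy^*z$ at the first position of $v_i$ which is not good. It shows that $v_{i+1}$ has a longer good prefix than $v_i$. Thus $l\le m+2$. □

Let $\Pi^+$ be the set of prefixes of the final words $x\,c(x)$. For $p\in\Pi^+$, let $c(p)$ be the least word of $h_p\cap Y^3$. By the stopping condition, $c(p)\in Y$, and $c(p)=yz$ implies $py\in\Pi^+$ and $c(py)=z$.

**(step B) makes stack symbols**

For $p\in\Pi^+$ and $c(p)=yz$, put
$$T(p,y)=(h_p/z)(h_{py}/z)^{-1}.$$
These series have the following properties.

- **(T1)** $y$ is the least word of $T(p,y)\cap Y^2$.
- **(T2)** $y_1\backslash T(p,y_1y_2)=T(py_1,y_2)$, and $T(p,\varepsilon)=1$.
- **(T3)** Let $V$ be factor-closed, and let $h_p=fh_{py}$ on $VY$. Then $T(p,yy')=fT(py,y')$ on $V$, for every prefix $y'$ of $c(py)$.

For (T1), minimality of $c(p)$ gives the assertion for $h_p/z$, and right multiplication by an invertible series preserves it. (T2) follows from (F3). For (T3), write $c(py)=y'z'$. No proper suffix of $z'$ is in $h_{py}$, so we may apply $/z'$ by (F3) and multiply by $(h_{pyy'}/z')^{-1}$.

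Consider all equations of the forms
$$T(p,y)=T(q,y),\qquad h_p=T(p,y)h_{py}.$$
Start with $W=Y$, and write $W^+=Y^2WY^2$. While some equation holds on $W$ but fails on a word of $W^+$, add the factors of one such word to $W$. Each addition refutes a new equation and lengthens the longest word by at most $4m$. So this takes polynomial time. Afterwards, every such equation which holds on $W$ holds on $W^+$.

For a common prefix $y$ of $c(p)$ and $c(q)$, write $p\sim_yq$ if the first equation holds on $W$, and the second holds on $W$ for both $p$ and $q$. By (T3) with $y'=\varepsilon$:

- **(T4)** If $p\sim_yp$, $y$ is a prefix of $c(q)$, and $h_q=T(p,y)h_{qy}$ on $WY$, then $p\sim_yq$.

If $c(p)\ne\varepsilon$, let $y$ be its shortest nonempty prefix with $p\sim_yp$. It exists because $c(p)$ itself qualifies. The *label* of $p$ is $\lambda(p)=(y,T(p,y)\cap W)$. Put $\sigma(p)=\lambda(p)\sigma(py)$, and put $\sigma(p)=\varepsilon$ if $c(p)=\varepsilon$.

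For each label $\lambda$, choose one $p$ having it and put $[\lambda]=T(p,y)$ and $\bar\lambda=y$. Extend both notations multiplicatively to strings of labels. Then $h_p=[\sigma(p)]$ on $W^+$.

**Lemma 12:** If $p\sim_yq$, then $\sigma(p)=\alpha\sigma(py)$ and $\sigma(q)=\alpha\sigma(qy)$ for one string $\alpha$ with $\bar\alpha=y$. Moreover, $T(p,y)=[\alpha]$ on $Y^2WY$.

**Proof:** Let $y=y_1y_2$. The defining equations hold on $y_1W$, so (T1), (T2) and (F3) give $py_1\sim_{y_2}qy_1$. If also $p\sim_{y_1}p$, then (T3) gives, on $WY$,
$$h_q=T(p,y_1)T(py_1,y_2)h_{qy}=T(p,y_1)h_{qy_1}.$$
Hence $p\sim_{y_1}q$ by (T4). By symmetry, $p$ and $q$ have the same label when $y\ne\varepsilon$. Induction on $|y|$ gives $\alpha$. The last assertion follows from (T3). □

**(step C) makes the automaton**

For each $xa\in\Pi$, write $\sigma(x)=\alpha\eta$ and $\sigma(xa)=\beta\eta$, with $\eta$ as long as possible subject to $\alpha\ne\varepsilon$. Give $H$ the move $\alpha\xrightarrow{a}\beta$, which reads $a$ and replaces $\alpha$ on top of the stack by $\beta$. The initial stack is $\sigma(\varepsilon)$, and $H$ accepts by empty stack.

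Let $p=x\bar\alpha$. Both $(a\backslash[\alpha])h_p$ and $[\beta]h_p$ agree with $h_{xa}$ on $YWY^2$. Apply $/c(p)$ and cancel the invertible series $h_p/c(p)$. This gives the first of the following relations, and $c(x)\le a\,c(xa)$ gives the second.
$$a\backslash[\alpha]=[\beta]\ \text{ on }YWY,\qquad |\bar\alpha|\le1+|\bar\beta|. \tag{4}$$

**Lemma 13:** At most one move applies to a given stack and letter.

**Proof:** Let $\alpha\xrightarrow{a}\beta$ be a move, and let $x'a\in\Pi$ with $\sigma(x')=\alpha\eta'$. We claim that $\sigma(x'a)=\delta$, where $\delta=\beta\eta'$.

By (4), $h_{x'a}=[\delta]$ on $YWY$. The word $\bar\delta$ is in $Y^2$, and by (T1) it is the least word of $[\delta]\cap Y^2$. Hence $c(x'a)=\bar\delta$. For each splitting $\delta=\delta_1\delta_2$, (T1) and (T2) give $h_{x'a\bar\delta_1}=[\delta_2]$ on $WY$. Now (T4) and Lemma 12 identify the labels of $\sigma(x'a)$ with those of $\delta$, one by one. This proves the claim.

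Suppose that $x'a$ produced a move whose left side begins with $\alpha$. By the claim and the maximality of the cancelled suffix, that move is $\alpha\xrightarrow{a}\beta$ itself. □

By reading left sides one symbol at a time, $H$ becomes a deterministic pushdown automaton of polynomial size. Call a viable word *covered* if the types of all its transitions occur along words of $Q\#$.

**Lemma 14:** Let $x$ be covered.

1. $H$ reads $x$ and reaches a stack $\rho$ with $\bar\rho\in h_x$. In particular, $H$ accepts $x$ iff $x\in L$.
2. If $H$ then moves on $a$ to a stack $\rho'$, then $h_{xa}$ meets $\mathrm{Pre}(\bar\rho')\,\mathrm{Fac}(\bar\rho)\,\mathrm{Fac}(\bar\rho)$.

**Proof:** For any viable $x$, let $u$ and $\gamma(x)=X_1\cdots X_s$ be as in Section 2.2. Define a string of *descriptors* $F(x)=D_0D_{2k-1}D_{2k}\cdots D_s$ by
$$D_0=(u,X_1\cdots X_{2k-2}),\qquad D_j=(X_{j-k+1}\cdots X_j).$$
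If $s\le2k-2$, then $F(x)=D_0$ records the whole stack and determines $h_x$.

First let $x\in\Pi$ and $s>2k-2$. Parse $c(x)$ as $y_0y_k\cdots y_s$, with $y_0\in u\backslash L(X_1\cdots X_{k-1})$ and $y_j\in L(X_j)$. Each of these words is the least word of $Y$ in its language. Otherwise a replacement would give a smaller word in $h_x\cap Y^3$.

For $2k-2\le j\le s$, put
$$p_j=xy_0y_k\cdots y_j,\qquad v_j=y_{j-k+2}\cdots y_j,\qquad U_j=v_j\backslash L(X_{j-k+2}\cdots X_j).$$
Each $U_j$ is invertible. By minimality of $c(x)$, no proper prefix of $v_j$ is in $L(X_{j-k+2}\cdots X_j)$. As $G_t$ is $\varepsilon$-free, $|v_j|\ge k-1$, and the stack directly after matching the part before $v_j$ is $X_{j-k+2}\cdots X_s$. So Lemma 1 and (F3) give $h_{p_j}=U_jL(X_{j+1}\cdots X_s)$. Consequently
$$h_x=\bigl(u\backslash L(X_1\cdots X_{2k-2})\bigr)U_{2k-2}^{-1}\,h_{p_{2k-2}},\qquad h_{p_{j-1}}=U_{j-1}L(X_j)U_j^{-1}\,h_{p_j}\quad(j\ge2k-1). \tag{5}$$

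In each identity, the left factor and the corresponding part of $c(x)$ depend only on the descriptor. By (T3), the left factors are the corresponding series $T$. When $s\le 2k-2$, the same holds with the single factor $h_x$. Lemma 12 therefore assigns a string of labels $\varphi(D)$ to every descriptor which occurs, and $\sigma(x)=\varphi(F(x))$ for all $x\in\Pi$.

A transition $(x,a)$ either leaves $\gamma(x)$ unchanged, when $|x|<k-1$, or replaces $X_1$ by a string. This string depends only on the type. Indeed, a derivation from the first $k$ stack symbols of a word beginning with $ua$ can be used wherever that type occurs, and Lemma 1 applies.

Hence $F(x)=\pi\theta$ and $F(xa)=\pi'\theta$, where $\theta=D_{2k}\cdots D_s$, and $\pi,\pi'$ depend only on the type. If the type occurs in $Q\#$, then $\varphi(\pi)\ne\varepsilon$, and the move made from that occurrence rewrites $\varphi(\pi)$ into $\varphi(\pi')$.

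By induction and Lemma 13, the stack after a covered $x$ is $\rho=\varphi(F(x))$. Each part of $\bar\rho$ lies in the language of the corresponding stack symbols, so $\bar\rho\in h_x$. With prefix-freeness, this proves 1.

For 2, let $D$ be the first descriptor of $F(x)$ with $\varphi(D)\ne\varepsilon$. It is $D_0$ if $k\ge2$, and $D_1$ if $k=1$. By (5), its series has the form $T=KU^{-1}$, where $\varepsilon\notin K$, the product $h_x=Kg$ is unambiguous, and some suffix $z$ of $\bar\rho$ lies in $g$.

Write $\varphi(D)=\lambda\delta$, and let $\alpha\xrightarrow{a}\beta$ be the move. By (4) and (T1), $a\bar\beta\in[\alpha]$. Since $\alpha$ starts with $\lambda$, a nonempty prefix of $a\bar\beta$ lies in $[\lambda]$. By (F4), $[\lambda\delta]$ contains a word of $a\,\mathrm{Pre}(\bar\beta)\,\mathrm{Fac}(\bar\delta)$. This word is in $Y^3$, so it is in $T$ by Lemma 12. One of its nonempty prefixes is then in $K$. Appending $z$ proves 2. □

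**Proof of Theorem 5:** If $Q$ is $k$-representative, every viable word is covered. By Lemma 14, $H$ classifies viable words correctly and has no move from a viable word to a non-viable one. So $H$ accepts $L$, which proves 1.

For 2, first propose the empty language. Afterwards, always propose the automaton built from the current $Q$. A positive counterexample $w$ is added to $Q$. By Lemma 14 (1), $w\#$ is not covered, so it supplies a new type.

Let $w$ be a negative counterexample. For every prefix $xa$ of $w\#$, search the set in Lemma 14 (2) with membership queries, using the stacks of the accepting run. If it contains a word $v\in h_{xa}$, add one such $xav$, without its marker, to $Q$.

The longest covered prefix $x$ of $w\#$ is proper, by Lemma 14 (1). The search succeeds for this $x$ and supplies a new type. By (4), each stack $\rho$ of an accepting run has $|\bar\rho|$ at most the number of unread letters. So at most $|w\#|$ words are added, each of length at most $3|w\#|$.

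Thus there are at most $\tau$ counterexamples, and $\|Q\|$ remains polynomial. □

## 9. Conclusion

For fixed $k$ and alphabet, a representative sample and membership queries are enough to learn LL($k$) grammars in polynomial time. This extends the results of [13], [14] from simple deterministic languages to every level of the LL hierarchy. Proposition 6 rules out the same extension to LR(0) grammars.

For unbounded alphabets, our algorithm assumes an $\varepsilon$-free grammar, outputs a pushdown automaton, and needs a richer sample or equivalence queries when $k\ge2$. We leave open whether an ordinary representative sample suffices there.

## References

[1] D. Angluin, "A note on the number of queries needed to identify regular languages," Inf. Control, vol.51, pp.76–87, 1981.

[2] D. Angluin, "Learning regular sets from queries and counterexamples," Inf. Computation, vol.75, pp.87–106, 1987.

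[3] A.V. Aho and J.D. Ullman, The Theory of Parsing, Translation, and Compiling, vol.I, Prentice-Hall, 1972.

[4] C. Bastien, J. Czyzowicz, W. Fraczak, and W. Rytter, "Prime normal form and equivalence of simple grammars," Proc. CIAA 2005, LNCS 3845.

[5] A. Burago, "Learning structurally reversible context-free grammars from queries and counterexamples in polynomial time," Proc. COLT, 1994.

[6] P.M. Cohn, "Factorization in non-commutative power series rings," Proc. Cambridge Philos. Soc., vol.58, pp.452–464, 1962.

[7] M.A. Harrison, Introduction to Formal Language Theory, Addison-Wesley, 1978.

[8] H. Ishizaka, "Polynomial time learnability of simple deterministic languages," Machine Learning, vol.5, pp.151–164, 1990.

[9] M. Kanazawa, "Learning context-free grammars from positive data and membership queries," Proc. WoLLIC, 2023.

[10] A.J. Korenjak and J.E. Hopcroft, "Simple deterministic languages," Proc. 7th Annual Symposium on Switching and Automata Theory, pp.36–46, 1966.

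[11] T. Olshansky and A. Pnueli, "A direct algorithm for checking equivalence of LL(k) grammars," Theor. Comput. Sci., vol.4, pp.321–349, 1977.

[12] D.J. Rosenkrantz and R.E. Stearns, "Properties of deterministic top-down grammars," Inf. Control, vol.17, pp.226–256, 1970.

[13] Y. Tajima, E. Tomita, and M. Wakatsuki, "Polynomial time learnability of simple deterministic languages from MAT and a representative sample," IEICE Trans. Inf. & Syst., vol.E83-D, no.4, pp.757–765, 2000.

[14] Y. Tajima, E. Tomita, M. Wakatsuki, and M. Terada, "Polynomial time learning of simple deterministic languages via queries and a representative sample," Theor. Comput. Sci., vol.329, pp.203–221, 2004.

[15] Y. Tajima, Y. Kotani, and M. Terada, "A polynomial time learning algorithm for a subclass of linear languages via queries and characteristic samples" (in Japanese), RIMS Kôkyûroku, no.1375, 2004.
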